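\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ber}{\mathrm{B}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\textbf{Asymptotically exact discretisation of\\ latent position network models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

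\begin{document}
\maketitle

\begin{abstract}
\noindent
Latent position models place the nodes of a network in a continuous space, and a natural way to make them cheaper to fit is to replace that space by a grid. We determine how large the grid must be if nothing is to be lost. Consider a planar model with $N$ nodes and expected degrees of order $D$. The existing approximation, which moves nodes to the centres of small boxes, turns out to need at least of order $ND$ boxes to recover the posterior in total variation. We construct a grid of at most $D\log^7N$ points, and a stochastic block model on it, whose random graph is within vanishing total variation distance of the latent position graph. In particular, a latent position model with bounded expected degrees cannot be distinguished from a block model with polylogarithmically many blocks. The two models give asymptotically the same posterior for the global parameters, and one round of local updates turns a posterior draw of the blocks into an asymptotically exact joint draw of all the continuous positions. When $D=N^\alpha$ with $0<\alpha<1$, our grid has $O(D\log N)$ points, and we prove that every block model needs this many. The results cover the logistic Euclidean distance model, and they require neither a mixing assumption nor a preliminary estimate of the positions.
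\end{abstract}

\section{Introduction}\label{sec:intro}
Much of statistical network analysis rests on two kinds of latent structure. The latent position model (LPM) of \citet{hoff} gives each node a point in a continuous space and makes nearby nodes more likely to connect. The stochastic block model gives each node one of finitely many labels. The first has an appealing geometry, but its likelihood involves all pairs of nodes. The likelihood of the second can be computed from counts.

\citet{rmf} proposed to combine these advantages by cutting the latent space into boxes and measuring distances to the centres of the boxes. For $N$ nodes in the plane, their error bound is informative only when there are at least of order $N^4$ boxes. Their experiments succeeded with a few hundred, and they asked whether a much coarser grid could keep the approximate posterior close to the exact one. Behind this lies a more basic question: \emph{how many latent states are needed to reproduce a continuous latent space?}

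We answer both questions. Let the expected degrees be of order $D$, and let the latent space be two-dimensional. For the box approximation, the threshold is at $ND$ boxes (Theorem~\ref{thm:box}). This is far below $N^4$, but it means one box per edge, so that at this level of accuracy the boxes no longer aggregate the nodes.

Our main result is that a different discretisation removes the factor $N$ (Theorem~\ref{thm:main}). We construct a block model with at most $D\log^7N$ blocks which generates the same random graph as the LPM, up to a vanishing total variation error. The posterior of the global parameters can be read directly from the block model. A joint posterior draw of all $N$ continuous positions can be recovered from a posterior draw of the labels by a fixed sequence of local updates. For $D=N^\alpha$ with $0<\alpha<1$, the construction uses $O(D\log N)$ blocks, and a single test separates the LPM from all block models with fewer than $cD\log N$ blocks (Theorem~\ref{thm:lower}). The order is therefore exact, including the logarithm.

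The gain comes from approximating integrals of the likelihood instead of its values. As a function of one position, the likelihood varies on the scale $D^{-1/2}$, and a slightly finer lattice integrates it almost exactly if it is analytic. The main obstacle is that it is not analytic: the Euclidean distance has a kink at the position of every other node. We confine the kinks to a random set of pairs which forms a subcritical graph. The likelihood is then analytic under the simultaneous translation of a component of that graph, and this turns out to be enough.

Section~\ref{sec:lit} reviews earlier work. Sections~\ref{sec:lpm} and~\ref{sec:ass} give the model and the assumptions. Section~\ref{sec:grid} constructs the block model, and Section~\ref{sec:mcmc} describes its use for inference. Section~\ref{sec:theory} states the results, whose longer proofs are in the Appendix.

\section{Review of related literature}\label{sec:lit}
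Scalable inference for LPMs has been pursued through case-control likelihoods \citep{raftery}, variational methods \citep{stm}, and samplers tailored to Gaussian links \citep{spencer}. The closest work to ours is \citet{rmf}. For boxes of side $b$, they bound the error by $bN^2$ times a factor which depends on the mixing of the exact sampler. \citet{lismith} replace the box centres by Taylor expansions of order $k$, and obtain errors of order $N^2(Cb)^{k+1}$ at a cost per sweep that is almost linear in the number of edges. Their positions remain continuous. Their method uses a good preliminary estimate of the positions, as well as derivatives of the link in both positions, which do not exist on the diagonal for the link of \citet{hoff}. Neither paper proves a lower bound on the size of the grid.

Block models are standard approximations to continuous kernels in mean square \citep{wolfe,gao}. Closeness of the graph distributions in total variation is a much stronger requirement. It can be obtained by rounding the latent variables finely enough, as in \citet{castillo}. The Hellinger criterion of \citet{janson}, applied given the positions, shows that rounding succeeds in dimension $m$ when the number of blocks is of larger order than $(ND)^{m/2}$. We know of no earlier equivalence for the distance model with a number of blocks that is subpolynomial in $N$.

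For independent observations, the analogous problem is to approximate a Gaussian mixture by a finite one. \citet{ma} determine the optimal number of components. Our lower bound adapts their idea of comparing a trigonometric moment matrix with matrices of low rank. In a network, each observation depends on two latent variables, the coordinate system is unobserved, and the competing block model may use any connection probabilities.

The upper bound draws on several classical devices. These are the exponential accuracy of the trapezoidal rule after a change of variable \citep{trefethen}, an Ewald-type splitting of a kernel into a smooth and a short-range part, the auxiliary bonds of \citet{edwards}, and Lindeberg's replacement of one factor at a time. The fact that Euclidean distances remain analytic under a common complex deformation of the points is familiar from the theory of resonances \citep{hunziker}.

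\section{Latent position models}\label{sec:lpm}
\subsection{Definition}
Fix a dimension $m\ge2$ and let $\mathcal S=[-1,1]^m$. Given a global parameter $\psi$, the positions $\Z=(z_1,\dots,z_N)$ are independent with density $f$ on $\mathcal S$. The edge indicators $\Y=(y_{ij})_{i<j}$, with $y_{ji}=y_{ij}$, are then independent with success probabilities
\begin{equation}
p(z_i,z_j)=\rho\,w(|z_i-z_j|),\qquad \rho=D/N,\qquad 1\le D\le N .
\end{equation}
Here $|\cdot|$ is the Euclidean norm. The functions $f$ and $w$ may depend on $N$ and, measurably, on $\psi$. We write $P_\psi$ for the law of $\Y$ given $\psi$, and $\Ber(y;p)=p^y(1-p)^{1-y}$.

A \emph{block model with $K$ blocks} is defined in the same way, with independent and identically distributed labels in a set of size $K$, and an arbitrary symmetric matrix of edge probabilities.

\subsection{Bayesian inference}
The parameter $\psi$ has an arbitrary prior, and $\Pi(\cdot\mid\Y)$ is the posterior of $(\psi,\Z)$. Distances between posteriors are averaged over networks drawn from the LPM, with $\psi$ drawn from its prior. We write $\|\cdot\|$ for total variation, so that distances between probability measures lie in $[0,1]$. For two joint laws $H,H'$ of a pair $(X,Y)$, the triangle inequality gives
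\begin{equation}\label{eq:cond}
\E_H\|H(\cdot\mid Y)-H'(\cdot\mid Y)\|\le2\|H-H'\| .
\end{equation}

\citet{rmf} divide $\mathcal S$ into cubes of side $b$, where $2/b$ is an integer. With $c_j$ the centre of the cube containing $z_j$, their noisy likelihood is
\begin{equation}\label{eq:noisy}
\prod_{i}\prod_{j\ne i}\Ber\big(y_{ij};p(z_i,c_j)\big)^{1/2}.
\end{equation}
We denote by $\Pi^{\rm box}(\cdot\mid\Y)$ the posterior obtained from \eqref{eq:noisy} and the original priors.

\section{Assumptions}\label{sec:ass}
The following conditions hold throughout, with one constant $\kappa>1$ for all $N$ and $\psi$.

\begin{assumption}\label{a:prior}
The density $f$ is at least $1/\kappa$ on $\mathcal S$. It extends to a holomorphic function, bounded by $\kappa$, on the points of $\mathbb C^m$ within distance $1/\kappa$ of $\mathcal S$.
\end{assumption}

\begin{assumption}\label{a:link}
On $[0,2\sqrt m]$ we have $w\ge1/\kappa$ and $\rho w\le1-1/\kappa$. The function $w$ extends to a holomorphic function, bounded by $\kappa$, on the points of $\mathbb C$ within distance $1/\kappa$ of this interval.
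\end{assumption}

\begin{assumption}\label{a:mono}
We have $w'(r)\le-r/\kappa$ for $r\in[0,2\sqrt m]$.
\end{assumption}

\begin{remark}
The assumptions hold for a truncated Gaussian density $f$ with the link
\[
\logit p(z,z')=\log\rho+\beta-e^{\theta}|z-z'|,
\]
when $\psi=(\beta,\theta)$ ranges over a bounded set. For $\rho=1$ this is the model fitted by \citet{rmf}. Truncated Gaussian mixtures and Gaussian links are also covered. Analyticity is required only in the \emph{distance}, so $p(z,z')$ need not be differentiable at $z=z'$. Assumption~\ref{a:mono} is used only for lower bounds.
\end{remark}

The letters $C$ and $c$ denote positive constants which depend only on $m$ and $\kappa$ and may change from line to line. We take $N$ sufficiently large in terms of $m$ and $\kappa$.

\section{Grid approximation of the latent space}\label{sec:grid}
Put $\ell=\log N$ and choose an accuracy parameter $\Delta$ with $\max(D,\ell^3)\le\Delta\le N$. For a large constant $A\ge7$, depending only on $m$ and $\kappa$, define
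\begin{equation}\label{eq:scales}
h=\sqrt{\frac{\log\Delta}{\Delta}},\qquad \Omega=\frac{A\ell}{h},\qquad \delta=\frac{h\log\Delta}{6A^2\ell^2}.
\end{equation}
These are the width over which the kink is rounded, a frequency cutoff, and the spacing of the grid. Note that $\ell h\to0$ and $Dh^2\le\log\Delta$.

\paragraph{Coordinates.}
We first send the boundary of $\mathcal S$ to infinity. Define $\Phi:\R\to(-1,1)$ by
\[
\Phi(0)=0,\qquad \Phi'(x)=\frac\ell2\int_{-1}^1\operatorname{sech}^2\big(\ell(x-s)\big)\dd s .
\]
This is an increasing bijection with $\Phi'\le1$, close to the identity on $(-1,1)$. We apply it to each coordinate and write $z_i=\Phi(u_i)$. The points $u_i\in\R^m$ have density
\[
g(u)=f(\Phi(u))\prod_{k=1}^m\Phi'(u^{(k)}),
\]
where $u^{(k)}$ is the $k$th coordinate. The edge probability is $\rho W(u,u')$, where $W=w(d)$ and $d(u,u')=|\Phi(u)-\Phi(u')|$.

\paragraph{Splitting the link.}
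Define the following functions of $(u,u')$:
\begin{equation}
q=\sqrt{d^2+h^2},\qquad W_0=w\Big(q-\frac{h^2}{2q}\Big),\qquad R=W-W_0,\qquad \eta=C_1\frac{h^4}{q^3}.
\end{equation}
The part $W_0$ is analytic. The residual $R$ carries the kink and is bounded by $\eta/2$, for a constant $C_1$ fixed in Lemma~\ref{lem:complex}.

Fix a real, even function $V$ on $\R^m$ whose Fourier transform $\hat V(\xi)=\int V(v)e^{-\ii\xi\cdot v}\dd v$ is smooth, equals $1$ for $|\xi|\le1$, and vanishes for $|\xi|\ge2$. Put $V_\Omega(v)=\Omega^mV(\Omega v)$. We remove the high frequencies of $R$ in one variable and then in the other:
\begin{equation}
R^\circ(u,u')=\int V_\Omega(v)R(u-v,u')\dd v,\qquad \tilde R(u,u')=\int V_\Omega(v)R^\circ(u,u'-v)\dd v .
\end{equation}
The kernel $\tilde W=W_0+\tilde R$ is symmetric. By Lemma~\ref{lem:complex} it differs from $W$ by $O(h)$, so $\rho\tilde W$ takes values in $(0,1)$.

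\paragraph{The block model.}
The blocks are the points of the grid $\mathcal G=\delta\mathbb Z^m\cap[-2,2]^m$. A node belongs to block $a$ with probability proportional to $g(a)$, and nodes in blocks $a$ and $a'$ are joined with probability $\rho\tilde W(a,a')$. We write $Q_\psi$ for the law of the resulting graph. The grid does not depend on $\psi$ or on the data, and its size is
\begin{equation}\label{eq:K}
|\mathcal G|\le C\left(\frac{\Delta\log^4N}{\log^3\Delta}\right)^{m/2}.
\end{equation}

\section{MCMC on the grid}\label{sec:mcmc}
Let $\Pi^{\rm grid}(\cdot\mid\Y)$ be the posterior of $\psi$ and the labels in the block model. It can be targeted by an ordinary Metropolis-within-Gibbs sampler. If the block sizes are stored, the acceptance ratio for a node of degree $D_i$ involves $O(D_i+|\mathcal G|)$ entries of the connection matrix. An update of $\psi$ involves only the pairs of occupied blocks. For $m=2$ and the smallest $\Delta$, a sweep therefore uses $O(ND\log^7N)$ entries on average. Each entry is an integral of fixed dimension which depends on $\psi$ but not on the data, and this count leaves out the cost of evaluating it.

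To return to continuous positions we use \emph{marked models}. In a marked model the $u_i$ are independent with density $g$, and each pair $i<j$ is assigned a residual $F\in\{R,R^\circ,\tilde R\}$. Given the positions, the pairs independently take one of four states, with the following probabilities evaluated at $(u_i,u_j)$:
\begin{equation}\label{eq:marks}
\begin{array}{c|cc}
&y_{ij}=1&y_{ij}=0\\ \hline
\text{closed}&\rho(W_0-\eta)&1-\rho(W_0+\eta)\\
\text{open}&\rho(\eta+F)&\rho(\eta-F)
\end{array}
\end{equation}
These are positive by Lemma~\ref{lem:complex} and sum to one. An edge has probability $\rho(W_0+F)$. If all residuals equal $R$, forgetting the marks thus gives the LPM. A pair is open with probability $2\rho\eta$ whatever its residual, and closed pairs do not involve the residual at all.

Given $\Y$, $\psi$ and labels $u_1,\dots,u_N\in\mathcal G$, the \emph{lifting kernel} $\mathcal K_\Y$ keeps $\psi$ fixed and does the following.
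\begin{enumerate}
\item For $i=1,\dots,N$ in turn, redraw $u_i\in\R^m$ from the density proportional to
\[
g(u)\prod_{j\ne i}\Ber\big(y_{ij};\rho\tilde W(u,u_j)\big).
\]
\item Give every pair the residual $\tilde R$, and draw its mark from \eqref{eq:marks} conditionally on $y_{ij}$.
\item Visit the open pairs in lexicographic order. At each one, change its residual to $R$. Then redraw the positions in its connected component of open pairs from their joint full conditional in the current marked model.
\item Return $\psi$ and $z_i=\Phi(u_i)$, $i=1,\dots,N$.
\end{enumerate}
The procedure is run once for each draw that is to be converted, and it is not iterated. The bounds in Appendix~\ref{app:pair} show that, with probability tending to one, step~3 concerns $o(N)$ pairs and components of $O(\log N/\log\Delta)$ nodes.

\section{Theoretical guarantees}\label{sec:theory}
We first locate the threshold for the box approximation. We then bound the error of the block model, and finally show that its size cannot be substantially reduced.

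\subsection{Box approximation error}
\begin{theorem}\label{thm:box}
We have
\[
\E\|\Pi(\cdot\mid\Y)-\Pi^{\rm box}(\cdot\mid\Y)\|\le Cb\sqrt{ND}.
\]
If $b\to0$ and $b\sqrt{ND}\to\infty$, the left-hand side tends to $1$.
\end{theorem}
The proof is in Appendix~\ref{app:box}. In the dense planar setting of \citet{rmf}, the critical number of intervals per axis is therefore $N$, where their bound suggests $N^2$. The negative statement concerns the joint posterior, so it does not conflict with their experiments on marginal summaries.

\subsection{Block model error}
We pass from the block model to the LPM by changing first one node at a time, and then one pair at a time. In both propositions $\psi$ is fixed.

\begin{proposition}\label{prop:node}
For $0\le i\le N$, let $H_i$ be the model with edge probabilities $\rho\tilde W$ and independent positions, in which $u_1,\dots,u_i$ have density $g$ and the other positions are distributed as block labels. For $i\ge1$, the laws of $(\Y,(u_j)_{j\ne i})$ under $H_{i-1}$ and $H_i$ are within $CN^{-2}$ in total variation.
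\end{proposition}

\begin{proposition}\label{prop:pair}
Consider two marked models which differ only at a pair $e$, where the residuals are $R$ and $\tilde R$. Let $\Gamma_e$ record the states of all pairs and all positions, except that the positions in the open component containing $e$ are omitted when $e$ is open. The two laws of $\Gamma_e$ are within $C\Delta^{-1/3}N^{-2}$ in total variation.
\end{proposition}

The proofs are in Appendices~\ref{app:node} and~\ref{app:pair}. Together they give our main result.

\begin{theorem}\label{thm:main}
Let $\max(D,\log^3N)\le\Delta\le N$. The block model of Section~\ref{sec:grid}, whose number of blocks is bounded in \eqref{eq:K}, satisfies
\begin{align}
\sup_\psi\|P_\psi-Q_\psi\|&\le C\Delta^{-1/3},\label{eq:graph}\\
\E\big\|\Pi(\cdot\mid\Y)-\Pi^{\rm grid}(\cdot\mid\Y)\mathcal K_\Y\big\|&\le C\Delta^{-1/3}.\label{eq:post}
\end{align}
In particular, the marginal laws of $\psi$ under $\Pi$ and $\Pi^{\rm grid}$ are within $C\Delta^{-1/3}$ on average.
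\end{theorem}

\begin{proof}
Let $H,H'$ be two laws and $\Gamma$ a statistic, and let $\mathcal K$ be the kernel which redraws from $H'(\cdot\mid\Gamma)$. Since $H'\mathcal K=H'$ and $\mathcal K$ depends on its input only through $\Gamma$,
\[
\|H\mathcal K-H'\|\le\|H\circ\Gamma^{-1}-H'\circ\Gamma^{-1}\| .
\]
Markov kernels do not increase total variation, so these errors add along a sequence of such steps.

Fix $\psi$, draw the graph and the labels from the block model $H_0$, and apply the lifting. By Proposition~\ref{prop:node}, the joint law of the graph and the positions after step~1 is within $C/N$ of $H_N$. Step~2 maps $H_N$ exactly to the marked model with all residuals $\tilde R$. Step~3 redraws given $\Gamma_e$ for each pair $e$ in turn, since this operation does nothing when $e$ is closed. By Proposition~\ref{prop:pair}, these operations add an error of at most $C\Delta^{-1/3}$, and the final target is the marked model with all residuals $R$.

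The graph and the output of the lifting are thus jointly within $C\Delta^{-1/3}$ of $(\Y,\Z)$ under the LPM. The lifting does not alter the graph, which proves \eqref{eq:graph}. Integrating over $\psi$ and applying \eqref{eq:cond} gives \eqref{eq:post}. The lifting does not alter $\psi$ either, which proves the last claim.
\end{proof}

\begin{remark}
By \eqref{eq:graph}, every test has asymptotically the same power in the two models, and every confidence set for $\psi$ has asymptotically the same coverage. It also follows that $Q_\psi(\Y)/P_\psi(\Y)\to1$ in $P_\psi$-probability. The marginal likelihood, an integral in $mN$ dimensions, is therefore reproduced by the grid with vanishing relative error.
\end{remark}

\subsection{Optimality of the number of blocks}
\begin{theorem}\label{thm:lower}
Fix $\psi$ and put $\Lambda=\min(D,N/D^{m/2})$. There is $c>0$ such that, if either
\begin{enumerate}
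\item[(a)] $\Lambda\to\infty$ and $K\le c(D\log\Lambda)^{m/2}$, or
\item[(b)] $K\le c\log N/\log\log N$,
\end{enumerate}
then there are sets of graphs $\mathcal E_N$ with $P_\psi(\mathcal E_N)\to1$ and $\sup_QQ(\mathcal E_N)\to0$. The supremum is over all block models with at most $K$ blocks.
\end{theorem}
The proof is in Appendix~\ref{app:lower}.

\begin{corollary}\label{cor:main}
Fix $\varepsilon\in(0,1)$ and $\alpha>0$. Let $K^*$ be the smallest number of blocks of a block model $Q$ with $\|P_\psi-Q\|\le\varepsilon$. The following hold as $N\to\infty$.
\begin{enumerate}
\item[(i)] If $N^\alpha\le D\le N^{2/m-\alpha}$, then $K^*\asymp(D\log N)^{m/2}$.
\item[(ii)] If $D$ is bounded, then $\log N/\log\log N\lesssim K^*\le(\log N)^{7m/2}$.
\item[(iii)] If $m=2$, then $D\lesssim K^*\le D\log^7N$ for all $1\le D\le N$, and $K^*\lesssim D\log N$ when $D\ge N^\alpha$.
\end{enumerate}
\end{corollary}

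\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main} with $\Delta=\max(D,\log^3N)$. The lower bounds in (i) and (ii) are Theorem~\ref{thm:lower}. For (iii), suppose that $K^*/D\to0$ along a subsequence, and keep each edge independently with probability $\sqrt{K^*/D}$. A block model remains a block model with the same blocks. The LPM becomes one with degree parameter $D'=\sqrt{K^*D}$. Since $D'\to\infty$, $D'=o(N)$ and $K^*=o(D')$, this contradicts Theorem~\ref{thm:lower}(a).
\end{proof}

\section{Conclusions}
Up to logarithms, the number of latent states needed to reproduce a planar LPM is the degree of a node. Rounding to box centres needs as many states as there are edges. With suitable block weights and connection probabilities, a grid of the smaller size retains the law of the network and, after lifting, the entire posterior.

Some questions remain. The exact power of the logarithm is determined only in the range of Corollary~\ref{cor:main}(i). In the dense planar case our bounds differ by a factor $\log N$. The posterior guarantees are averages over networks generated by the model, whereas the bound of \citet{rmf} applies to each network. The results concern the target of the grid sampler and do not bound its mixing time. Finally, the constants are not optimised, and we have not assessed the construction numerically.

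\begin{thebibliography}{99}\small
\bibitem[Castillo and Orbanz(2017)]{castillo} Castillo, I. and Orbanz, P. (2017). Uniform estimation in stochastic block models is slow. arXiv:1703.03412.
\bibitem[Edwards and Sokal(1988)]{edwards} Edwards, R. G. and Sokal, A. D. (1988). Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm. \emph{Phys. Rev. D} 38, 2009--2012.
\bibitem[Gao et al.(2015)]{gao} Gao, C., Lu, Y. and Zhou, H. H. (2015). Rate-optimal graphon estimation. \emph{Ann. Statist.} 43, 2624--2652.
\bibitem[Hoff et al.(2002)]{hoff} Hoff, P. D., Raftery, A. E. and Handcock, M. S. (2002). Latent space approaches to social network analysis. \emph{J. Amer. Statist. Assoc.} 97, 1090--1098.
\bibitem[Hunziker(1986)]{hunziker} Hunziker, W. (1986). Distortion analyticity and molecular resonance curves. \emph{Ann. Inst. H. Poincar\'e Phys. Th\'eor.} 45, 339--358.
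\bibitem[Janson(2010)]{janson} Janson, S. (2010). Asymptotic equivalence and contiguity of some random graphs. \emph{Random Structures Algorithms} 36, 26--45.
\bibitem[Li and Smith(2026)]{lismith} Li, Z. and Smith, A. (2026). Accurate and efficient MCMC for latent position models. arXiv:2605.30134.
\bibitem[Ma et al.(2024)]{ma} Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.
\bibitem[Raftery et al.(2012)]{raftery} Raftery, A. E., Niu, X., Hoff, P. D. and Yeung, K. Y. (2012). Fast inference for the latent space network model using a case-control approximate likelihood. \emph{J. Comput. Graph. Statist.} 21, 901--919.
\bibitem[Rastelli et al.(2018)]{rmf} Rastelli, R., Maire, F. and Friel, N. (2018). Computationally efficient inference for latent position network models. arXiv:1804.02274.
\bibitem[Salter-Townshend and Murphy(2013)]{stm} Salter-Townshend, M. and Murphy, T. B. (2013). Variational Bayesian inference for the latent position cluster model for network data. \emph{Comput. Statist. Data Anal.} 57, 661--671.
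\bibitem[Spencer et al.(2022)]{spencer} Spencer, N. A., Junker, B. W. and Sweet, T. M. (2022). Faster MCMC for Gaussian latent position network models. \emph{Network Science} 10, 20--45.
\bibitem[Trefethen and Weideman(2014)]{trefethen} Trefethen, L. N. and Weideman, J. A. C. (2014). The exponentially convergent trapezoidal rule. \emph{SIAM Review} 56, 385--458.
\bibitem[Wolfe and Olhede(2013)]{wolfe} Wolfe, P. J. and Olhede, S. C. (2013). Nonparametric graphon estimation. arXiv:1309.5936.
\end{thebibliography}

\appendix
\section{Appendix}
In Appendices~\ref{app:prelim}--\ref{app:pair}, the constants $C$, $c$ and $C_1$ do not depend on $A$. We put
\[
\tau=h/40,\qquad \T=\{v\in\mathbb C^m:|\im v|<2\tau\}.
\]

\subsection{Preliminary results}\label{app:prelim}
\begin{lemma}\label{lem:complex}
If $C_1$ is large enough, the following hold for all $u,u',t,t'\in\R^m$ with $|t|,|t'|<2\tau$.
\begin{enumerate}
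\item[(a)] The density $g$ extends holomorphically to $\T$, and $|g(u+\ii t)|\le Cg(u)$. Moreover, $g(u')\le Ce^{C\ell|u-u'|}g(u)$ and $g(u)\le C\prod_ke^{-2\ell(|u^{(k)}|-1)_+}$.
\item[(b)] The functions $W_0$ and $\eta$ extend holomorphically to $\T\times\T$. Their values at $(u+\ii t,u'+\ii t')$ satisfy $|W_0-W(u,u')|\le Ch$, $|\eta|\le Ch$, and
\[
|\rho W_0|+|1-\rho W_0|\le1+C\rho h^2,\qquad |\rho(W_0-\eta)|+|1-\rho(W_0+\eta)|\le1+C\rho h^2 .
\]
\item[(c)] For $F\in\{R,R^\circ,\tilde R\}$, the map $v\mapsto F(u+v,u'+v)$ extends holomorphically to $\T$, and $|F(u+\ii t,u'+\ii t)|\le\eta(u,u')/2$.
\item[(d)] The function $\tilde R(\cdot,u')$ is entire, and $|\tilde R(u+\ii t,u')|\le Ce^{2\Omega|t|}\eta(u,u')$.
\item[(e)] If $U$ has density $g$, or is distributed as a block label, then $\E\,\eta(u,U)\le Ch^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
The identity $\cosh(x+\ii y)=\cosh x\,(\cos y+\ii\tanh x\sin y)$ shows that $\operatorname{sech}^2(x+\ii y)=(1+O(|y|))\operatorname{sech}^2x$ for small $y$, uniformly in $x$. Since $\ell h\to0$, it follows that
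\begin{equation}\label{eq:phi}
|\Phi'(x+\ii y)-\Phi'(x)|\le C\ell h\,\Phi'(x)\qquad(|y|<2\tau).
\end{equation}
In particular $|\Phi(u+\ii t)-\Phi(u)|\le2|t|$.

(a) The first claim follows from \eqref{eq:phi} and Assumption~\ref{a:prior}. The others follow from the bounds $|\Phi''(x)|\le2\ell\Phi'(x)$ and $\Phi'(x)\le e^{-2\ell(|x|-1)_+}$ on the real line.

(b) Let $d_0,q_0$ be the values of $d,q$ at $(u,u')$, and let $x=\Phi(u)-\Phi(u')$. At the complex point, $x$ becomes $x+\zeta$ with $|\zeta|\le h/5$. We extend $q^2$ as $(x+\zeta)\cdot(x+\zeta)+h^2$, with the bilinear product. Then
\[
|q^2-q_0^2|\le 2d_0h/5+h^2/25\le q_0h/2\le q_0^2/2 .
\]
The principal square root $q$ is thus holomorphic, with
\begin{equation}\label{eq:q}
|q-q_0|\le h/2,\qquad \re q\ge q_0/2,\qquad |\arg q|\le\pi/12 .
\end{equation}
Hence $q-h^2/(2q)$ is within $3h$ of $d_0$, and Assumption~\ref{a:link} gives the claims on $W_0$. Also $|\eta|\le8C_1h$ and $\re\eta>0$.

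Each of the four numbers whose moduli appear in the display of (b) has real part at least $c\rho$ and imaginary part $O(\rho h)$. The inequality $|a|\le\re a+(\im a)^2/(2\re a)$ bounds its modulus by its real part plus $C\rho h^2$. The real parts add to $1$ in the first sum, and to $1-2\rho\re\eta\le1$ in the second.

(c) Now let $t'=t$. Integrating \eqref{eq:phi} between corresponding coordinates of $u$ and $u'$ shows that each coordinate of $x$ is multiplied by $1+O(\ell h)$. The squared distance therefore becomes $d_0^2(1+O(\ell h))$. If $u\ne u'$, this has positive real part throughout $\T$, so its principal root $d$ is holomorphic in the common shift and equals $d_0(1+O(\ell h))$. If $u=u'$, then $d$ vanishes identically. In both cases $q^2-d^2=h^2$ and $\re d\ge0$. By \eqref{eq:q},
\[
\Big|q-\frac{h^2}{2q}-d\Big|=\frac{h^4}{2|q|\,|q+d|^2}\le\frac{4h^4}{q_0^3}.
\]
Thus $R$ is holomorphic in the common shift and bounded by $Ch^4/q_0^3$.

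On real points, $q$ is $1$-Lipschitz in each argument and at least $h$. For real $v,v'$ this gives
\begin{equation}\label{eq:moderate}
q(u-v,u'-v')^{-3}\le q(u,u')^{-3}(1+|v|/h)^3(1+|v'|/h)^3 .
\end{equation}
Since $\Omega h\ge1$, we have $\int|V_\Omega(v)|(1+|v|/h)^3\dd v\le C$. Convolution commutes with the common shift, so $R^\circ$ and $\tilde R$ inherit the holomorphy and the bound $Ch^4/q_0^3$. We choose $C_1$ to be twice the largest of these three constants.

(d) By the Paley--Wiener theorem, $V$ is entire with $|V(v+\ii y)|\le Ce^{2|y|}(1+|v|)^{-m-4}$. Write
\[
\tilde R(u+\ii t,u')=\iint V_\Omega(v+\ii t)V_\Omega(v')R(u-v,u'-v')\dd v\dd v'
\]
and apply (c) and \eqref{eq:moderate}.

(e) If $U$ has density $g$, we return to the original coordinates. Since $m\ge2$,
\[
\E\,\eta(u,U)\le Ch^4\int_0^{2\sqrt m}\frac{r^{m-1}\dd r}{(r^2+h^2)^{3/2}}\le Ch^3 .
\]
As $\delta\le h$, part (a) and \eqref{eq:moderate} show that $g$ and $\eta(u,\cdot)$ vary by a bounded factor on each lattice cell. Lattice sums are then comparable with the corresponding integrals, which gives the bound for a block label.
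\end{proof}

The next lemma is a form of Bernstein's classical estimate for the approximation of analytic functions by band-limited ones.

\begin{lemma}\label{lem:band}
There is a measure $\nu$ on $\T$, of total mass at most $CN^{-A/160}$, such that every bounded holomorphic function $J$ on $\T$ satisfies
\[
\Big|J(0)-\int_{\R^m}V_\Omega(v)J(v)\dd v\Big|\le\int|J|\dd\nu .
\]
\end{lemma}

\begin{proof}
The function $\hat V(\xi/2)-\hat V(\xi)$ is supported in $1\le|\xi|\le4$. Split it into finitely many smooth pieces $\hat U_\theta$, indexed by unit vectors $\theta$, with $\xi\cdot\theta\ge1/2$ on the support of $\hat U_\theta$. The Fourier transform of $U_\theta(\cdot+\ii x\theta)$ is $\hat U_\theta(\xi)e^{-x\xi\cdot\theta}$. For $x\ge0$, integration by parts therefore gives
\[
|U_\theta(v+\ii x\theta)|\le C(1+x)^{m+1}e^{-x/2}(1+|v|)^{-m-1}\le Ce^{-x/4}(1+|v|)^{-m-1}.
\]
Since $\int V_\lambda J\to J(0)$ as $\lambda\to\infty$, the difference in the statement is the telescoping sum, over $\theta$ and $\lambda\in\{\Omega,2\Omega,4\Omega,\dots\}$, of
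\[
\int\lambda^mU_\theta(\lambda v)J(v)\dd v=\int\lambda^mU_\theta(\lambda v+\ii\lambda\tau\theta)\,J(v+\ii\tau\theta)\dd v .
\]
The equality is Cauchy's theorem in the direction $\theta$. Let $\nu$ be the sum of the measures $\lambda^m|U_\theta(\lambda v+\ii\lambda\tau\theta)|\dd v$, placed on the sets $\R^m+\ii\tau\theta$. Its mass is at most $C\sum_\lambda e^{-\lambda\tau/4}\le Ce^{-\Omega\tau/4}=CN^{-A/160}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:node}}\label{app:node}
Condition on $(u_j)_{j\ne i}$. The edges not incident to $i$ have the same law in both models and are independent of the row $y=(y_{ij})_{j\ne i}$. It is enough to compare the laws of this row. Put
\[
\phi_y(u)=g(u)\prod_{j\ne i}\Ber\big(y_{ij};\rho\tilde W(u,u_j)\big),\qquad \sigma=\frac{\log\Delta}{6\Omega}.
\]
Then $\sigma\le\tau$, $e^{2\Omega\sigma}=\Delta^{1/3}$ and $\sigma/\delta=A\ell$. By Lemma~\ref{lem:complex}, $\phi_y$ is holomorphic on $\T$ and decays exponentially there. For $|t|=\sigma$, parts (a), (b) and (d) give
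\[
\sum_y|\phi_y(u+\ii t)|\le Cg(u)\prod_{j\ne i}\Big(1+C\rho h^2+C\rho\Delta^{1/3}\eta(u,u_j)\Big).
\]
The $u_j$ are independent and $\Delta^{1/3}h\le C$. By part (e), each factor has expectation at most $1+C\rho h^2$, and so
\[
\E\sum_y\int|\phi_y(u+\ii t)|\dd u\le Ce^{CDh^2}\le N^{C}.
\]
Shifting the contour by $t=-\sigma\xi/|\xi|$ now shows that $\E\sum_y|\hat\phi_y(\xi)|\le N^Ce^{-\sigma|\xi|}$. By Poisson summation,
\begin{equation}\label{eq:poisson}
\E\sum_y\Big|\delta^m\sum_{a\in\delta\mathbb Z^m}\phi_y(a)-\int\phi_y\Big|\le N^C\sum_{k\in\mathbb Z^m\setminus\{0\}}N^{-2\pi A|k|}\le N^{-2}
\end{equation}
when $A$ is large enough.

The integral in \eqref{eq:poisson} is the probability of the row under $H_i$. Summing over $y$ inside the modulus shows that the weights $\delta^mg(a)$ have total mass $1+O(N^{-2})$. By Lemma~\ref{lem:complex}(a), their mass outside $[-2,2]^m$ is $O(N^{-2})$. Restricting them to $\mathcal G$ and normalising thus costs a further $O(N^{-2})$, and gives the law of the row under $H_{i-1}$. \qed

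\subsection{Proof of Proposition~\ref{prop:pair}}\label{app:pair}
Let $e=\{i,j\}$ with $i<j$. We change the residual of $e$ from $R$ to $R^\circ$, and then from $R^\circ$ to $\tilde R$. Each change convolves a residual $F$ with $V_\Omega$ in one variable. We treat the variable $u_i$. The other change is identical, with $i$ and $j$ exchanged.

Let $\omega$ denote the states of all pairs. The two joint densities agree when $e$ is closed. When $e$ is open, let $\Cl=\Cl(\omega)$ be the component of $i$ in the graph of open pairs other than $e$. Then $\Gamma_e$ is a function of $(\omega,u_{\Cl^c})$, so it suffices to compare the densities of $(\omega,u_{\Cl^c})$. Put $s_0=\lceil9\ell/\log\Delta\rceil\le10\ell/\log\Delta$. Call $\omega$ \emph{good} if $e$ is open, $j\notin\Cl$ and $|\Cl|\le s_0$.

\paragraph{Step 1: exceptional configurations.}
The law of the open graph does not depend on the residuals. By Lemma~\ref{lem:complex}(e), integrating out one leaf at a time, a given tree with $k$ edges is open with probability at most $(C\rho h^3)^k$. For any fixed $C$ we have $CDh^3\le\Delta^{-1/3}$ when $N$ is large. Cayley's formula and the inequality $(s+1)^s\le e^ss!$ give
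\[
\Pr(|\Cl|>s_0)\le\binom N{s_0}(s_0+1)^{s_0-1}(C\rho h^3)^{s_0}\le(eCDh^3)^{s_0}\le N^{-3}.
\]
Given the positions, $e$ is open with probability at most $C\rho h$. Summing over open paths from $i$ to $j$ with $k\ge2$ edges,
\[
\Pr(e\text{ open},\,j\in\Cl)\le C\rho h\sum_{k\ge2}N^{k-1}(C\rho h^3)^k\le\frac{C\Delta^3h^7}{N^2}\le\frac{C\Delta^{-1/3}}{N^2}.
\]
It remains to treat good configurations.

\paragraph{Step 2: translating the component.}
Fix a good $\omega$. Let $G_\omega(u)$ be the product of the $N$ prior densities and of the factors \eqref{eq:marks} of all pairs other than $e$. For fixed $u_{\Cl^c}$ and real $v$, put
\begin{equation}\label{eq:J}
J_\omega(v)=\int F(u_i-v,u_j)\,G_\omega(u_\Cl,u_{\Cl^c})\dd u_\Cl=\int F(u_i,u_j)\,G_\omega(u_\Cl+v,u_{\Cl^c})\dd u_\Cl .
\end{equation}
Here $u_\Cl+v$ translates every position in $\Cl$ by $v$, and the second equality uses $j\notin\Cl$. The factor of $e$ is $\rho(\eta\pm F)$, and its term $\rho\eta$ is common to the two models. The two densities of $(\omega,u_{\Cl^c})$ therefore differ in absolute value by
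\begin{equation}\label{eq:diff}
\rho\,\Big|J_\omega(0)-\int V_\Omega(v)J_\omega(v)\dd v\Big| .
\end{equation}

The last integrand in \eqref{eq:J} is holomorphic in $v\in\T$. Indeed, the pairs in $G_\omega$ with exactly one end in $\Cl$ are closed, so Lemma~\ref{lem:complex}(b) applies to them. The pairs inside $\Cl$ undergo a common shift, so parts (b) and (c) apply. The prior densities are covered by part (a), which also provides an integrable bound, locally uniformly in $v$. Thus $J_\omega$ is holomorphic on $\T$. It is bounded because the pair factors are bounded and $|g(u_k+v)|\le Cg(u_k+\re v)$. By Lemma~\ref{lem:band}, the quantity \eqref{eq:diff} is at most $\int|J_\omega|\dd\nu$.

\paragraph{Step 3: summing over configurations.}
We claim that, for every $v\in\T$,
\begin{equation}\label{eq:sum}
\sum_{\omega\text{ good}}\int|J_\omega(v)|\dd u_{\Cl^c}\le N^C .
\end{equation}
Bound $|F(u_i,u_j)|$ by $1$, fix the set $\Cl$, of size $s\le s_0$, and sum $|G_\omega(u_\Cl+v,u_{\Cl^c})|$ over the configurations with this component. The contributions are as follows.
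\begin{itemize}
\item The pair $e$ has two possible states. For each pair outside $\Cl$, the four factors are unshifted and sum to $1$.
\item The other pairs between $\Cl$ and its complement are closed. By Lemma~\ref{lem:complex}(b), they contribute at most $(1+C\rho h^2)^{sN}\le\Delta^{Cs}$.
\item The open pairs inside $\Cl$ contain one of $s^{s-2}$ spanning trees. By parts (b) and (c), each pair of the tree contributes at most $C\rho$, and each other pair contributes at most $1+C\rho h$. Since $\rho hs_0\le1$, the total is at most $C^ss^{s-2}\rho^{s-1}$.
\item The moduli of the prior densities integrate to at most $C^s$.
\end{itemize}
There are at most $N^{s-1}/(s-1)!$ choices of $\Cl$. The left-hand side of \eqref{eq:sum} is therefore at most
\[
\sum_{s\le s_0}C^sD^{s-1}\Delta^{Cs}\le\Delta^{Cs_0}\le N^{10C},
\]
which proves the claim.

By Fubini's theorem, the good configurations contribute at most $CN^{C-A/160}$ to the total variation distance. This is at most $N^{-3}$ when $A$ is large enough. Adding the bounds of Step~1 completes the proof. \qed

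\subsection{Proof of Theorem~\ref{thm:box}}\label{app:box}
\paragraph{Upper bound.}
Let $L$ and $\tilde L$ be the exact and noisy likelihoods. We integrate them against the priors and counting measure on graphs. Then $\int L=1$, and $\int\tilde L\le1$ by the Cauchy--Schwarz inequality applied to each pair. Given $(\psi,\Z)$, the sum of $(L\tilde L)^{1/2}$ over graphs is a product over pairs of terms
\[
\sum_{y\in\{0,1\}}\Ber(y;p)^{1/2}\,\Ber(y;p')^{1/4}\,\Ber(y;p'')^{1/4},\qquad |p'-p|,\ |p''-p|\le C\rho b .
\]
For each $y$, the three probabilities are at least $c\rho$ and have bounded ratios. Their weighted geometric mean is thus within $C\rho b^2$ of the corresponding arithmetic mean, and each term is at least $1-C\rho b^2$. It follows that $\int(L^{1/2}-\tilde L^{1/2})^2\le CNDb^2$, and hence $\int|L-\tilde L|\le Cb\sqrt{ND}$. Normalising $\tilde L$ at most doubles this bound, and \eqref{eq:cond} gives the result.

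\paragraph{Lower bound.}
Put $\lambda=\min(b^2ND,N)^{1/4}\to\infty$. Choose $\epsilon$ such that $b/(2\epsilon)$ is an integer and $\epsilon^2ND\asymp\lambda^3$. Let $I=\{1,\dots,n\}$ with $n=\lfloor N/\lambda^2\rfloor$. Then
\[
\epsilon^2D\to0,\qquad n\epsilon^2D\to\infty,\qquad n^2\epsilon^2\rho\to0 .
\]
Let $e_1,\dots,e_m$ be the coordinate vectors. Cut the first axis into intervals of length $2\epsilon$ which refine the boxes. For $i\in I$, write $z_i=x_i+\epsilon\chi_ie_1$, where $\chi_i\in\{0,1\}$ and the first coordinate of $x_i$ is in the left half of its interval. Let $\mathcal X=(\psi,x_I,z_{I^c})$. We compare the conditional laws of $\chi$ given $(\Y,\mathcal X)$.

All box centres are determined by $\mathcal X$. By \eqref{eq:noisy}, the $\chi_i$ are conditionally independent under $\Pi^{\rm box}$, with log-odds
\[
\tilde\gamma_i=\log\frac{f(x_i+\epsilon e_1)}{f(x_i)}+\frac12\sum_{j\ne i}\log\frac{\Ber(y_{ij};p(x_i+\epsilon e_1,c_j))}{\Ber(y_{ij};p(x_i,c_j))}.
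\]
Now modify the LPM by generating the edges inside $I$ from the $x_i$. The Hellinger computation above shows that the joint law changes by $O(n\epsilon\sqrt\rho)=o(1)$. By \eqref{eq:cond}, the exact conditional law of $\chi$ is within $o(1)$, on average, of the product law with log-odds
\[
\gamma_i=\log\frac{f(x_i+\epsilon e_1)}{f(x_i)}+\sum_{j\notin I}\log\frac{\Ber(y_{ij};p(x_i+\epsilon e_1,z_j))}{\Ber(y_{ij};p(x_i,z_j))}.
\]

Under the LPM, condition on $\psi$, $\Z$ and the edges inside $I$. The pairs $(\gamma_i,\tilde\gamma_i)$ are then independent. The sum in $\gamma_i$ is a log-likelihood ratio between two points, one of which is the true position. Its mean and variance are $O(\epsilon^2D)$, so $\Pr(|\gamma_i|>1)\to0$ uniformly.

Up to a constant, $\gamma_i-\tilde\gamma_i=\sum_{j\notin I}k_{ij}y_{ij}$ with $|k_{ij}|\le C\epsilon$. If the first coordinates of $z_i$ and $z_j$ differ by at least $1/2$, then
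\[
k_{ij}=\epsilon\big\{\tfrac12\partial_1\logit p(z_i,z_j)+O(b)\big\},
\]
where $\partial_1$ acts on the first coordinate of $z_i$. In that case $|k_{ij}|\ge c\epsilon$ by Assumption~\ref{a:mono}. With probability tending to one, every $i$ has at least $cN$ such nodes $j\notin I$. On that event, $\gamma_i-\tilde\gamma_i$ has variance of order $\epsilon^2D$ and centred fourth moment $O(\epsilon^4D^2)$. The Paley--Zygmund inequality, applied to its square, gives $\Pr(|\gamma_i-\tilde\gamma_i|\ge c\epsilon\sqrt D)\ge c$.

With probability tending to one, at least $cn$ indices therefore satisfy both $|\gamma_i|\le1$ and $|\gamma_i-\tilde\gamma_i|\ge c\epsilon\sqrt D$. The Hellinger affinity of the two product laws is then at most $\exp(-cn\epsilon^2D)\to0$. So the distance between the exact and noisy conditional laws of $\chi$ tends to $1$ in probability.

Finally, fix $\varepsilon>0$. For each $\Y$, consider the set of $(\mathcal X,\chi)$ for which that distance exceeds $1-\varepsilon$ and $\chi$ is more likely under the exact conditional law than under the noisy one. Its mass under $\Pi^{\rm box}$ is at most $\varepsilon$, and its expected mass under $\Pi$ is at least $1-\varepsilon-o(1)$. \qed

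\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
In both parts we compute two conditionally independent summaries of each node in a test set. Their matrix of cross moments has rank at most $K$ in a block model.

\paragraph{Part (a): the test.}
Fix disjoint sets of nodes $\mathcal A$, $I$ and $\mathcal B_{ks}$, for $1\le k\le m$ and $s\in\{1,2\}$, each of size $n=\lfloor N/(2m+2)\rfloor$. The small positive constants $r,a,c_0$ are chosen below and depend only on $m$ and $\kappa$.

A \emph{choice of anchors} is a list of subsets $\mathcal A_1,\dots,\mathcal A_m$ of $\mathcal A$, each of size $n_0=\lceil N/\sqrt D\rceil$. Given such a choice, call $j\in\mathcal B_{ks}$ \emph{selected} if it has at least $n_0\rho w(3r)$ neighbours in $\mathcal A_k$. For $i\in I$, let $T_{iks}$ be its number of selected neighbours in $\mathcal B_{ks}$. Put $L=\lfloor c_1\sqrt{D\log\Lambda}\rfloor$. Define vectors $X_{is}$, indexed by $\xi\in(2\pi/a)\{1,\dots,L\}^m$, and a matrix $\hat\Theta$ by
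\[
X_{is}(\xi)=\prod_{k=1}^m\Big(1+\frac{\ii\xi_k}{n\rho}\Big)^{T_{iks}}\mathbf 1\{T_{iks}\le8\kappa n\rho\},\qquad \hat\Theta=\frac1{nL^m}\sum_{i\in I}X_{i1}X_{i2}^* .
\]
If $c_1$ is small enough in terms of $a$, $m$ and $\kappa$, then
\[
|X_{is}(\xi)|\le\exp\{4\kappa|\xi|^2/(n\rho)\}\le\Lambda^{1/20}.
\]
Write $\|\cdot\|_1$ for the trace norm. Let $\mathcal E_N$ be the event that, for some choice of anchors, $\hat\Theta$ is at trace distance more than $c_0/4$ from every matrix of rank at most $L^m/2$.

\paragraph{Part (a): concentration.}
In the LPM or in any block model, let $\F$ be generated by all latent variables and by the edges between $\mathcal A$ and the sets $\mathcal B_{ks}$. Fix the anchors and put $\Theta=\E[\hat\Theta\mid\F]$. Given $\F$, the vectors $X_{is}$ are independent, and each summand of $\hat\Theta$ has trace norm at most $\Lambda^{1/10}/n$. Comparison with the Frobenius norm gives
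\[
\E\big[\|\hat\Theta-\Theta\|_1\mid\F\big]\le\Lambda^{1/10}\sqrt{L^m/n}\le C\Lambda^{-2/5}(\log\Lambda)^{m/4}\to0 .
\]
By the bounded differences inequality, $\|\hat\Theta-\Theta\|_1>c_0/8$ has probability at most $\exp(-cN\Lambda^{-1/5})$. There are at most $\exp(CND^{-1/2}\log D)$ choices of anchors, and $D\ge\Lambda\to\infty$. With probability tending to one, uniformly over the models, we therefore have
\begin{equation}\label{eq:conc}
\|\hat\Theta-\Theta\|_1\le c_0/8\quad\text{for all choices of anchors.}
\end{equation}
In a block model, $\E[X_{is}\mid\F]$ depends on $i$ only through its label. Hence
\[
\Theta=\frac{1}{nL^m}\sum_{i\in I}\E[X_{i1}\mid\F]\,\E[X_{i2}\mid\F]^*
\]
has rank at most $K$. If $K\le L^m/2$, then \eqref{eq:conc} gives $\sup_QQ(\mathcal E_N)\to0$.

\paragraph{Part (a): the LPM.}
Since $n_0=o(N)$, with probability tending to one we can choose each $\mathcal A_k$ among the nodes within distance $r$ of the point $e_k$. Make this choice from the positions of $\mathcal A$, and condition on those positions. Let $S_k(z)$ be the probability that a node of $\mathcal B_{ks}$ at position $z$ is selected.

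The expected number of neighbours of such a node in $\mathcal A_k$ is at least $n_0\rho w(2r)$ if $|z-e_k|\le r$, and at most $n_0\rho w(4r)$ if $|z-e_k|\ge5r$. Since $n_0\rho\to\infty$, Chebyshev's inequality and Assumption~\ref{a:mono} give $S_k\to1$ uniformly on the first region and $S_k\to0$ uniformly on the second. Define $\mu=(\mu_1,\dots,\mu_m)$ by
\[
\mu_k(x)=\int w(|x-z|)S_k(z)f(z)\dd z ,
\]
and put $\alpha_k=|w'(1)|\int S_kf\in[cr^m,C]$. For $|x|\le r$ we obtain $\nabla\mu_k(x)=\alpha_k(e_k+O(r))+o(1)$.

Fix $r$ so small that, for large $N$, the map $x\mapsto(\mu_k(x)/\alpha_k)_k$ differs from the identity by a $\frac12$-Lipschitz map on $|x|\le r$. By the contraction principle, its image contains a ball of radius $r/2$. The image of $\mu$ thus contains an axis-parallel cube of some fixed side $a$. Since $\mu$ is Lipschitz and $f\ge1/\kappa$, the law of $\mu(z)$ for $z\sim f$ dominates $c_0$ times the uniform law on this cube, for some fixed $c_0>0$. The coordinates of $\varphi(x)=(e^{\ii\xi\cdot x})_\xi$ are orthonormal for that uniform law. Therefore
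\[
\Theta_0:=L^{-m}\int\varphi(\mu(z))\varphi(\mu(z))^*f(z)\dd z\ \succeq\ c_0L^{-m}\,\mathrm{Id}.
\]
So $\Theta_0$ is at trace distance at least $c_0/2$ from the matrices of rank at most $L^m/2$. In view of \eqref{eq:conc}, it remains to show that $\|\Theta-\Theta_0\|_1\to0$ in probability.

Without its indicator, the $k$th factor of $X_{is}(\xi)$ has conditional mean
\[
\prod_j\Big(1+\frac{\ii\xi_kw(|z_i-z_j|)}{n}\Big)=\exp\Big\{\frac{\ii\xi_k}n\sum_jw(|z_i-z_j|)+O(L^2/n)\Big\},
\]
where $j$ runs over the selected nodes of $\mathcal B_{ks}$. Here $L^2/n\le C\Lambda^{-1}\log\Lambda\to0$. Given $z_i$, the quantity $n^{-1}\sum_jw(|z_i-z_j|)$ is an average of $n$ independent bounded terms with mean $\mu_k(z_i)$, unselected nodes contributing zero. The exponent is thus $\ii\xi_k\mu_k(z_i)+o(1)$ in mean square. Since $|1+\ii\xi_k/(n\rho)|\le2$, restoring the indicator changes the conditional mean by at most
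\[
2^{-8\kappa n\rho}\,\E[4^{T_{iks}}\mid\F]\le2^{-8\kappa n\rho}e^{3\kappa n\rho}\to0 .
\]
These estimates are uniform in $\xi$, and the $m$ factors are conditionally independent. Hence
\[
\E\big|\E[X_{is}\mid\F]-\varphi(\mu(z_i))\big|^2=o(L^m).
\]
By the Cauchy--Schwarz inequality, $\Theta$ is within $o(1)$ of $(nL^m)^{-1}\sum_i\varphi(\mu(z_i))\varphi(\mu(z_i))^*$ in expected trace norm. That average is within $\sqrt{L^m/n}\to0$ of $\Theta_0$ in the same sense. This proves (a).

\paragraph{Part (b).}
Keeping each edge with probability $1/D$, we may assume that $D=1$. This makes the test randomised, but thresholding its acceptance probability at $1/2$ gives a set $\mathcal E_N$ and at most doubles the errors.

Take disjoint sets $I,\mathcal B_1,\mathcal B_2$ of size $n=\lfloor N/3\rfloor$, and let $T_{is}$ be the number of neighbours of $i\in I$ in $\mathcal B_s$. Let $(x)_k$ denote the falling factorial. With $L=\lfloor c_2\ell/\log\ell\rfloor$, put
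\[
X_{is}(k)=\frac{(T_{is})_k}{(n)_k\rho^k}\,\mathbf 1\{T_{is}\le\ell\}\quad(0\le k<L),\qquad \hat\Theta=\frac1n\sum_{i\in I}X_{i1}X_{i2}^\top .
\]
The test accepts when the smallest singular value of $\hat\Theta$ exceeds $N^{-1/4}$. For small $c_2$ we have $|X_{is}(k)|\le(4\ell)^L\le N^{1/20}$. In every model, $\hat\Theta$ is then within $O(LN^{-2/5})$, in expected Frobenius norm, of its conditional mean given the latent variables. In a block model with $K<L$ that mean is singular, so the acceptance probability tends to zero uniformly.

In the LPM, put $\mu(x)=\int w(|x-z|)f(z)\dd z$. Without the indicator, the conditional mean of $X_{is}(k)$ is a $U$-statistic of order $k$ in the positions of $\mathcal B_s$. Given $z_i$, it has mean $\mu(z_i)^k$ and variance at most $k\kappa^{2k}/n\le N^{-1+o(1)}$. The indicator changes it by at most $\sum_{t>\ell}(4t)^L\kappa^t/t!\le N^{-1}$. It follows that $\hat\Theta$ is within $o(N^{-1/4})$, in probability, of the moment matrix $\big(\int\mu^{k+k'}f\big)_{0\le k,k'<L}$.

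By Assumption~\ref{a:mono}, $\partial_1\mu\le-c$ on the slab $x^{(1)}\ge1-c'$, for a small constant $c'$. Indeed, the points $z$ with $z^{(1)}<x^{(1)}$ contribute at most $-\kappa^{-1}\int(x^{(1)}-z^{(1)})_+f(z)\dd z$, and the others contribute $O(c')$. Since $\mu$ is Lipschitz, the images of all segments that cross this slab parallel and sufficiently close to the first axis contain a common interval of fixed length. By Fubini's theorem, the law of $\mu(z)$ dominates a fixed multiple of the uniform law on that interval.

Expansion in Legendre polynomials shows that a polynomial of degree less than $L$ with unit $L^2$ norm on this interval has coefficients bounded by $e^{CL}$. The smallest eigenvalue of the moment matrix is therefore at least $e^{-CL}=N^{-o(1)}$, and the test accepts with probability tending to one. \qed

\end{document}
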